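# When Size-Aware Dispatching to Many Fluid Queues Matches SRPT

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much is lost, in the size-aware fluid model of Xie, Hyytiä and Righter, by committing each job on arrival to one of $n$ FCFS queues. The benchmark is a central SRPT queue that may use each server once that server has cleared its initial backlog. For a fixed constant load below one, any job-size density and bounded total backlog, the loss vanishes as $n$ grows. The limit is attained by an explicit path that does not depend on the job-size distribution. We bound its loss for every $n$, and the bound has the right worst-case order for exponential, uniform and Pareto sizes.

For a smooth positive arrival rate $\lambda(t)$ with $\limsup\lambda<1$, the loss vanishes in the many-server limit from every starting time and state if and only if $\lambda^{-1/2}$ is concave. For a burst that ends abruptly, suitable job-size distributions make dispatching worse than SRPT by an arbitrarily large factor, however many servers there are.

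## 1. Introduction

SRPT (shortest remaining processing time) minimizes latency at a single server by letting short jobs overtake long ones [2]. A dispatcher in front of FCFS (first-come first-served) queues has much less freedom, because a job's starting time is fixed when it arrives. The dispatcher can make room for later short jobs only by keeping some queues short, and sending those jobs there uses up the room.

Xie, Hyytiä and Righter [1] introduced a fluid model of this trade-off, in which the task is to clear a given backlog while jobs of all sizes keep arriving. They compare dispatching policies with one another, mostly for two servers. We compare the best dispatching policy with SRPT itself. Can deliberately unequal backlogs do everything that overtaking does?

Our results, for job sizes with a density and a finite mean, are the following.

1. For a constant load $\rho<1$ we solve the fluid control problem in the many-server limit. The optimal cost approaches an explicit SRPT cost, in which the initial backlog keeps its priority. We bound the difference for every $n$ and every initial state (Proposition 1).
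2. In that setting one explicit path is asymptotically optimal for all size distributions at once. Up to the time at which SRPT clears its queue, every asymptotically optimal policy has the same limiting backlog profile (Corollary 1).
3. The worst-case loss at a fixed constant load has order $1/n$ if sizes are bounded away from zero. It has order $n^{-\alpha/(\alpha+1)}$ if the size CDF behaves like $x^\alpha$ at zero (Proposition 2).
4. For a nonincreasing arrival rate and a given initial state, we find a necessary and sufficient condition for the loss to vanish (Proposition 3). For $C^2$ rates, monotone or not, it vanishes from all starting times and states exactly when $\lambda^{-1/2}$ is concave (Proposition 4). Neither condition involves the size distribution.
5. For one fixed rectangular burst, the ratio of the optimal dispatching cost to the SRPT cost is unbounded over size distributions, uniformly in $n$ (Proposition 5).

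## 2. Related Work

The closest work is [1]. It shows that shorter jobs should join shorter queues, that the control problem is a problem of choosing a path, and that the cost scales quadratically. For two servers it identifies an asymptotically optimal policy in heavy traffic, and it computes optimal paths numerically. Those paths depend on the size distribution. Extensions to more servers and to bursty arrivals are proposed there as future work.

In the stochastic model, size-interval routing [3] is optimal among static size-aware rules [4], and the dynamic problem has been solved numerically for small systems [5]. Xie, Grosof and Scully [6] found the optimal heavy-traffic delay for a fixed number of FCFS servers. They note that in this regime FCFS dispatching cannot in general match pooled SRPT. Pooled SRPT can be matched in heavy traffic if the servers themselves use SRPT [7], and a single server already does well with two priority classes [8]. Our regime is transient, with a fixed load, many servers and no reordering at any server.

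Fluid limits for SRPT were developed in [9], and they agree with those for shortest-job-first [10]. Their description by reflection maps, which we use as our benchmark, is from [11]. Counting jobs by integrating truncated workloads is a fluid version of the identity known as WINE [12]. The convexity condition of Section 4 is a continuous counterpart of the fact that $n$ parallel queues realize exactly the unions of $n$ increasing sequences [13]. Convexity plays a similar role as an implementability condition in screening problems [14].

## 3. Fluid Model and SRPT Benchmark

There are $n$ FCFS servers of rate $1/n$. Job sizes have density $f$, CDF $F$ and mean $1$, so jobs and work arrive at the same rate $\lambda(t)$. Throughout, $\lambda$ is positive, bounded and right-continuous, with $\limsup_{t\to\infty}\lambda(t)<1$. We write $\Lambda(t)=\int_0^t\lambda$. The model of [1] is the case $\lambda\equiv\rho$. Primes denote right derivatives.

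Let $\mathbf u=(u_1,\dots,u_n)$ be the initial backlogs, and put $w_i=nu_i$, ordered so that $w_1\le\dots\le w_n$. A policy $\pi$ measurably splits the jobs of each size at each time. It sends jobs to server $i$ at rate $\lambda_i(t)$ and work at rate $\rho_i(t)$. A job that joins queue $i$ at time $t$ is served at time $e_i(t)=t+nu_i(t)$. Thus $e_i$ is the smallest Lipschitz function with
$$
e_i(0)\ge w_i,\qquad e_i(t)\ge t,\qquad e_i'(t)\ge n\rho_i(t)\ \text{ a.e.}\tag{1}
$$
The cost is the total waiting time of the arriving jobs:
$$
v_\pi(\mathbf u)=\int_0^\infty\sum_i\lambda_i(t)\,(e_i(t)-t)\,dt,\qquad v(\mathbf u)=\inf_\pi v_\pi(\mathbf u).
$$

**Ranks.** The *rank* of a job of size $x$ is $G(x)=\int_0^x hf(h)\,dh$. Arriving work is uniformly distributed over ranks in $[0,1]$. The fraction of jobs with rank at most $z$ is
$$
\Phi(z)=\int_0^z\frac{da}{G^{-1}(a)}.
$$
This function is continuous, increasing and strictly concave on $[0,1]$. We set $\Phi(z)=1$ for $z>1$, and $\Psi=1-\Phi$. Any stream that carries a fraction $z$ of the work contains at most a fraction $\Phi(z)$ of the jobs.

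Let $Q_\pi(z,s)$ be the work of rank at most $z$ that is waiting at time $s$, excluding the initial backlog. Let $W_\pi(z)=\int_0^\infty Q_\pi(z,s)\,ds$. Let $\mu$ be the image of the measure $h^{-2}dh$ under $G$, restricted to $(0,1]$. It gives positive mass to every open subinterval. Since $1/x=\int_x^\infty h^{-2}dh$,
$$
v_\pi=\int W_\pi(z)\,\mu(dz),\qquad \Phi(a)=\int\min(a,z)\,\mu(dz).\tag{2}
$$

**The benchmark.** Suppose that each server first clears its initial backlog and then serves a central queue in any order. The capacity offered to new jobs up to time $s$ is the convex function
$$
A(s)=\frac1n\sum_i(s-w_i)^+ .
$$
Under any such schedule, and so under any dispatching policy, the waiting work of rank at most $z$ is at least
$$
Q_*(z,s)=\max_{0\le b\le s}\bigl\{z(\Lambda(s)-\Lambda(b))-(A(s)-A(b))\bigr\}.\tag{3}
$$
Fluid SRPT gives priority to lower ranks and attains (3) for all $z$ and $s$. We define $W_*$ and the *SRPT cost* $v_*$ from $Q_*$ as in (2). Then $v\ge v_*$. For an initially empty system, $v_*$ is the cost of an ordinary fluid SRPT server of rate one.

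Suppose now that $\lambda$ is nonincreasing. If $A'(0)\ge\lambda(0)$, the empty servers can carry all arrivals and $v=v_*=0$. Such a state is *absorbing*. Otherwise the convex function $A-\Lambda$ has a unique zero $T>0$, and
$$
A'(T-)>\lambda(T).\tag{4}
$$
Define
$$
q(s)=A(s)/\Lambda(s),\qquad 0<s\le T,
$$
and extend it continuously to $0$. Since $A(s)/s$ is nondecreasing and $\Lambda(s)/s$ is nonincreasing, $q$ is nondecreasing, with $q(T)=1$. The maximum in (3) is attained at an endpoint, so $Q_*(z,s)=(z\Lambda(s)-A(s))^+$. In words, by time $s$ SRPT has served exactly the arrivals of rank at most $q(s)$. Hence
$$
v_*(\mathbf u)=\int_0^T\Lambda(s)\,\Psi(q(s))\,ds.\tag{5}
$$

**Adding servers.** Let $\mathbf u^{(m)}$ be the state with $mn$ servers in which each $w_i$ is repeated $m$ times. This splits every server into $m$ slower ones, and leaves $A$ and $v_*$ unchanged. We call dispatching *lossless from $\mathbf u$* if $v(\mathbf u^{(m)})\to v_*(\mathbf u)$ as $m\to\infty$.

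## 4. Analysis with $n$ Servers

In this section $\lambda$ is nonincreasing and $\mathbf u$ is not absorbing.

### 4.1 The excess cost of a policy

For a policy $\pi$, define
$$
M_\pi(t,s)=\frac1n\sum_i(s-e_i(t))^+,\qquad Z_\pi(t,s)=\frac1{\lambda(t)}\sum_{i:\,e_i(t)<s}\rho_i(t).
$$
Here $M_\pi(t,s)$ is the capacity before time $s$ that is still unbooked at time $t$. The quantity $Z_\pi(t,s)$ is the fraction of the work arriving at $t$ that will be served before $s$. The restriction imposed by FCFS is that **$M_\pi(t,s)$ is convex in $s$**.

By (1), $-\partial_tM_\pi\ge\lambda Z_\pi$ almost everywhere. Also $M_\pi(0,s)=A(s)$ and $M_\pi(s,s)=0$. Therefore, for $t\le s$,
$$
\int_t^s\lambda(r)Z_\pi(r,s)\,dr\ \le\ M_\pi(t,s)\ \le\ A(s)-\int_0^t\lambda(r)Z_\pi(r,s)\,dr.\tag{6}
$$
For $0<b<1$ let
$$
D(a,b)=\Psi(a)-\Psi(b)-\Psi'(b)(a-b).
$$
This is convex in $a\in[0,1]$, and positive unless $a=b$.

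**Lemma 1 (Excess cost).** *Every policy satisfies*
$$
v_\pi-v_*\ \ge\ \int_{w_1}^T\!\int_0^s\lambda(t)\,D\bigl(Z_\pi(t,s),q(s)\bigr)\,dt\,ds .
$$

*Proof.* At least a fraction $\Psi(Z_\pi(t,s))$ of the jobs arriving at $t$ are not served before $s$. Thus
$$
v_\pi\ge\int_0^T\!\int_0^s\lambda\,\Psi(Z_\pi)\,dt\,ds.
$$
For $0<s\le w_1$ we have $Z_\pi=q=0$. For $w_1<s<T$ the inner integral equals
$$
\Lambda(s)\Psi(q(s))+\Psi'(q(s))\Bigl(\int_0^s\lambda Z_\pi\,dt-A(s)\Bigr)+\int_0^s\lambda\,D(Z_\pi,q(s))\,dt .
$$
The middle term is nonnegative, by (6) and $\Psi'\le0$. Now apply (5). ∎

For a continuous nondecreasing $p:[0,T]\to[0,1]$, put
$$
M_p(t,s)=p(s)\,(\Lambda(s)-\Lambda(t))^+,\qquad 0\le t,s\le T .
$$
In particular, $M_q(t,s)$ is the work that arrives after $t$ and is served by $s$ under SRPT.

**Lemma 2 (Rigidity).** *Let $\pi_j$ be policies for states $\mathbf u^{(m_j)}$, with costs tending to $v_*(\mathbf u)$. Then $M_{\pi_j}\to M_q$ pointwise on $[0,T]^2$. In particular, $M_q$ is convex in $s$.*

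*Proof.* By Lemma 1, every subsequence has a further subsequence along which $Z_{\pi_j}(t,s)\to q(s)$ for almost every $t<s<T$. For almost every $s$ and all $t\le s$, both bounds in (6) then converge to $M_q(t,s)$. For $t>s$ both functions vanish. The functions $M_{\pi_j}$ are 1-Lipschitz in $s$, so convergence extends to every $s$. ∎

### 4.2 Paths from convex profiles

We next turn a convex $M_p$ into a dispatching rule. Call $p$ *admissible* if $M_p(t,\cdot)$ is convex for every $t$, and its right derivative $N_p(t,s)$ satisfies $N_p(0,s)\le A'(s)$ for $s<T$.

Think of $N_p(t,\cdot)$ as the desired distribution function of the numbers $e_i(t)$. Its quantiles are
$$
\varphi(t,\xi)=\inf\bigl(\{s<T:N_p(t,s)\ge\xi\}\cup\{T\}\bigr),\qquad \xi>0 .
$$
For $s<T$ we have $\varphi(t,\xi)\le s$ if and only if $N_p(t,s)\ge\xi$. Write $\varphi_k(t)=\varphi(t,k/n)$ and $\varphi_0(t)=t$.

We let server $k$ follow the average of its block of quantiles. For $t<T$, define
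$$
\bar e_k(t)=n\int_{(k-1)/n}^{k/n}\varphi(t,\xi)\,d\xi,\qquad
z_k(t)=\begin{cases}p(\varphi_k(t)),&\varphi_k(t)>t,\\[2pt] k/(n\lambda(t)),&\varphi_k(t)=t.\end{cases}\tag{7}
$$

**Lemma 3 (Rounding).** *Let $p$ be admissible. Then*
$$
t\le\varphi_{k-1}\le\bar e_k\le\varphi_k\le T,\qquad 0=z_0\le\dots\le z_n\le1,\qquad z_k\le p(\varphi_k).
$$
*Suppose that during $[0,T)$ server $k$ receives exactly the ranks in $(z_{k-1}(t),z_k(t)]$. Then $n\rho_k=\bar e_k'$ almost everywhere. If $w_k\ge T$, the server receives no work during this period. If $w_k<T$, then $e_k\le\bar e_k$, so the server is empty at time $T$.*

*Proof.* We have $N_p(t,s)=0$ for $s<t$, and $N_p(t,t)=\lambda(t)p(t)$. Hence $\varphi\ge t$, and $\varphi_k(t)=t$ exactly when $k/n\le\lambda(t)p(t)$. The displayed inequalities follow.

By convex duality,
$$
S_k(t):=\int_0^{k/n}\varphi(t,\xi)\,d\xi=\max_{0\le s\le T}\{ks/n-M_p(t,s)\},
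$$
and the maximum is attained at $\varphi_k(t)$. In particular $S_k$ is Lipschitz. Take $t\in(0,T)$ at which $S_k$ is differentiable and $\lambda$ is continuous.

- If $\varphi_k(t)>t$, the function $r\mapsto k\varphi_k(t)/n-M_p(r,\varphi_k(t))$ touches $S_k$ from below at $t$.
- If $\varphi_k(t)=t$, the function $r\mapsto kr/n$ does so.

In both cases $S_k'(t)=\lambda(t)z_k(t)$. Since $\bar e_k=n(S_k-S_{k-1})$, we get $\bar e_k'=n\rho_k$.

For $s<\min(w_k,T)$ we have $N_p(0,s)\le A'(s)\le(k-1)/n$. Thus $\bar e_k(0)\ge\min(w_k,T)$. If $w_k\ge T$, the nondecreasing function $\bar e_k$ is identically $T$, so $\rho_k=0$. Otherwise $\bar e_k$ satisfies (1), and $e_k\le\bar e_k$ by minimality. ∎

## 5. Optimal Paths with Many Servers

Let $\lambda\equiv\rho<1$. Then $M_q(t,s)=(1-t/s)^+A(s)$. For $s\ge t$ and $s>0$, its right derivative is
$$
N(t,s):=N_q(t,s)=\frac1n\sum_{i:\,w_i\le s}\Bigl(1-\frac{t\,w_i}{s^2}\Bigr).\tag{8}
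$$
The $i$th term is nonnegative and nondecreasing for $s\ge\max(t,w_i)$. So the SRPT schedule already satisfies the FCFS convexity restriction, and $q$ is admissible.

Let $\pi_q$ be the policy of Lemma 3 with $p=q$. For $t>0$ we have $N<1$, so $z_n=q(T)=1$ and every job is assigned. Since $N(0,\cdot)=A'$, every server with $w_k<T$ has $\bar e_k(0)=w_k$, and therefore $e_k=\bar e_k$. These servers are empty at time $T$. By (4) they can carry all later arrivals at no cost.

The path of $\pi_q$ depends only on $\mathbf u$ and $\rho$. The distribution $F$ is needed only to convert the rank thresholds $z_k$ into size thresholds $G^{-1}(z_k)$.

**Proposition 1 (Dispatching approaches SRPT).** *Let $\lambda\equiv\rho<1$. For every $n$, every non-absorbing state and every job-size density with mean one,*
$$
v_*(\mathbf u)\ \le\ v(\mathbf u)\ \le\ v_{\pi_q}(\mathbf u)\ \le\ v_*(\mathbf u)+3\rho\,T^2\,\Phi\!\Bigl(\frac1{n\rho}\Bigr),
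$$
*and $T\le(u_1+\dots+u_n)/(1-\rho)$. In particular, for fixed $\rho$ and $F$, $v-v_*\to0$ as $n\to\infty$, uniformly over states of bounded total backlog.*

The factor $\Phi(1/(n\rho))$ is the largest fraction of the jobs that one server can carry.

*Proof.* The bound on $T$ follows from $A(s)\ge s-\sum_iu_i$. Write $W=W_{\pi_q}$. We will show that
$$
W(z)-W_*(z)\le\min\{\rho zT^2/2,\ 3T^2/n\}.\tag{9}
$$
By (2) and concavity, this gives
$$
v_{\pi_q}-v_*\le\tfrac12\rho T^2\,\Phi\bigl(6/(n\rho)\bigr)\le3\rho T^2\,\Phi\bigl(1/(n\rho)\bigr).
$$
The first bound in (9) holds because a job arriving at $t<T$ waits at most $T-t$. By continuity, it suffices to prove the second for $0<z<1$.

*Step 1: an identity for the loss.* Call a job *small* if its rank is at most $z$. Let $\rho_k^z$ be the rate of small work sent to server $k$, so that $\sum_k\rho_k^z=\rho z$. Put
$$
\sigma=\min\{s:q(s)\ge z\}<T,\qquad V(t)=\frac1{2n}\sum_k\bigl((\sigma-e_k(t))^+\bigr)^2 .
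$$
Then $V(0)=\int_0^\sigma A$, $V(\sigma)=0$ and $-V'=\sum_k\rho_k(\sigma-e_k)^+$. Moreover,
$$
W_*(z)=\int_0^\sigma(\rho zs-A(s))\,ds=\int_0^\sigma\rho z(\sigma-t)\,dt-V(0).
$$
Subtracting this from $W(z)=\int_0^T\sum_k\rho_k^z(e_k-t)\,dt$ gives
$$
\begin{aligned}
W(z)-W_*(z)={}&\int_0^\sigma\sum_k\Bigl[\rho_k^z(e_k-\sigma)^++(\rho_k-\rho_k^z)(\sigma-e_k)^+\Bigr]dt\\
&+\int_\sigma^T\sum_k\rho_k^z(e_k-t)\,dt .
\end{aligned}\tag{10}
$$
For $t>\sigma$, every server with $k/n\le\rho z$ has $\varphi_k=t$. It is therefore empty and receives small work at rate $1/n$. The remaining small work has rate at most $1/n$. So the second integral is at most $(T-\sigma)^2/(2n)$. This finishes the case $\sigma=0$, and we now assume $\sigma>0$, so that $q(\sigma)=z$.

*Step 2: only one server contributes at a time.* Let $0<t<\sigma$. If $\varphi_k\le\sigma$, then $e_k\le\sigma$ and $z_k\le z$. If $\varphi_{k-1}>\sigma$, then $e_k>\sigma$ and $z_{k-1}\ge z$. In both cases the $k$th bracket in (10) vanishes. It can therefore be nonzero only when
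$$
k-1\le nN(t,\sigma)<k.\tag{11}
$$
By (8), $nN(t,\sigma)=K-tB$, where
$$
K=\#\{i:w_i\le\sigma\},\qquad B=\sigma^{-2}\sum_{w_i\le\sigma}w_i.
$$
Here $B>0$, since otherwise $q$ would be constant on $[0,\sigma]$. With $j=K-k+1$, condition (11) reads $j-1<tB\le j$. This requires $j\ge1$ and confines $t$ to an interval $I_j\subset(0,\sigma)$.

Since $e_k$ is nondecreasing, server $k$ contributes at most
$$
\frac1n\int_{I_j}|e_k-\sigma|\,e_k'\,dt\le\frac{(d_j^-)^2+(d_j^+)^2}{2n}.
$$
Here $d_j^-$ and $d_j^+$ are the suprema over $I_j$ of $(\sigma-e_k)^+$ and $(e_k-\sigma)^+$, taken as zero if $I_j$ is empty. Clearly $d_1^-\le\sigma$ and $d_1^+\le T-\sigma$.

*Step 3: the contributing server is close to $\sigma$.* We claim that, for $0<t<\sigma$ and $t\le s<T$,
$$
n\,|N(t,s)-N(t,\sigma)|\ \ge\ tB\,|s-\sigma|/T.\tag{12}
$$
All terms of (8) move in the same direction between $s$ and $\sigma$. It is therefore enough to show that each term with $w_i\le\sigma$ changes by at least $(tw_i/\sigma^2)|s-\sigma|/T$.

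- If $w_i\le s$, the change is $(tw_i/\sigma^2)\,|1-\sigma^2/s^2|$, and $|1-\sigma^2/s^2|\ge|s-\sigma|/s$.
- If $s<w_i\le\sigma$, the change is $1-tw_i/\sigma^2\ge(\sigma-s)/\sigma$, and $tw_i/\sigma^2\le1$.

This proves (12).

Now let $j\ge2$, $t\in I_j$ and $s\in[\varphi_{k-1}(t),\varphi_k(t))$. Both $nN(t,s)$ and $nN(t,\sigma)$ lie in $[k-1,k)$. So (12) gives $|s-\sigma|\le T/(j-1)$. As $e_k\in[\varphi_{k-1},\varphi_k]$, we obtain $d_j^\pm\le T/(j-1)$. Altogether,
$$
W(z)-W_*(z)\le\frac1{2n}\Bigl[\sigma^2+2(T-\sigma)^2+2T^2\sum_{l\ge1}l^{-2}\Bigr]\le\frac{3T^2}{n}.\qquad∎
$$

For two servers, the optimal paths computed in [1] vary with the size distribution. With many servers this dependence disappears, in the following sense.

**Corollary 1 (Universal limit shape).** *Let $\lambda\equiv\rho$ and let $\mathbf u$ be non-absorbing. Take any policies for $\mathbf u^{(m)}$ whose costs are within $o(1)$ of optimal as $m\to\infty$. For $t<s<T$ with $s\notin\{w_1,\dots,w_n\}$, the fraction of servers with $e_i(t)\le s$ converges to $N(t,s)$ in (8).*

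*Proof.* By Proposition 1 the costs tend to $v_*$, so Lemma 2 applies. The fraction in question is the right derivative of $M_\pi(t,\cdot)$. Derivatives of convergent convex functions converge wherever the limit is differentiable. ∎

The order of the error in Proposition 1 cannot in general be improved by any policy. Let $\Delta_n$ be the supremum of $(v-v_*)/T^2$ over non-absorbing states with $n$ servers. We prove the next result in Section 9.1.

**Proposition 2 (Sharp rates).** *Fix $\lambda\equiv\rho<1$ and $F$, and let $n\to\infty$.*

*(a) There is $c>0$ such that $\Delta_n\ge c/n$ for large $n$. If job sizes are bounded away from zero, then $\Delta_n=\Theta(1/n)$.*

*(b) If $F(x)\sim Cx^\alpha$ as $x\downarrow0$, with $C,\alpha>0$, then $\Delta_n=\Theta(n^{-\alpha/(\alpha+1)})$.*

Thus the order is $1/n$ for Pareto and bounded Pareto sizes. It is $n^{-1/2}$ for exponential sizes and for sizes uniform on $[0,2]$.

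**Remark 1 (Discrete jobs).** Fix $n$, and consider Poisson arrivals of rate $\rho$ with i.i.d. sizes and initial backlog $r\mathbf u$, where $r\to\infty$. Use the rank thresholds $z_k(t/r)$. By the law of large numbers, the scaled work and job counts sent to each server converge uniformly, in probability, to their fluid values. The reflection map is continuous, and the service times of the jobs arriving in $[0,rT]$ sum to $O(r)$. Their total latency is therefore $(v_{\pi_q}+o(1))r^2$ in probability.

Now take any scheduler under which each server first clears its initial backlog. At time $rs$, the unfinished jobs of size at most $h$ have total size at least $r(\rho G(h)s-A(s))-o(r)$. By (2) and Fatou's lemma, the total latency is at least $(v_*-o(1))r^2$. So Proposition 1 also bounds the leading-order gain from preemption, migration and knowledge of future arrivals.

## 6. Time-Varying Arrivals

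One might suspect that enough FCFS queues can imitate any schedule. Lemma 2 shows that they cannot, because $M_q$ must be convex in $s$. For nonincreasing rates this is the only obstruction, and it reduces to a condition in one variable.

**Proposition 3 (Criterion for a given state).** *Let $\lambda$ be nonincreasing and $\mathbf u$ non-absorbing. Dispatching is lossless from $\mathbf u$ if and only if*
$$
\lambda(s)\Bigl(\frac{A(s)}{\Lambda(s)}\Bigr)^{2}\quad\text{is nondecreasing on }(0,T).\tag{13}
$$
*If (13) fails, then $\inf_m v(\mathbf u^{(m)})>v_*(\mathbf u)$.*

The proof is in Section 9.2. We use it to classify the arrival rates for which the initial state never matters. Starting at time $t_0$ means replacing $\lambda$ by $\lambda(t_0+\cdot)$.

**Proposition 4 (Classification of arrival rates).** *Let $\lambda$ be positive and $C^2$ on $[0,\infty)$, with $\limsup_{t\to\infty}\lambda(t)<1$. Fix any job-size density with mean one. Dispatching is lossless from every starting time and every state if and only if $\lambda^{-1/2}$ is concave.*

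*Proof.* Put $y=\lambda^{-1/2}$. Shift the starting time to $0$ and let $R=y\Lambda$. Since $\Lambda'=y^{-2}$,
$$
R(0)=0,\qquad R''=y''\Lambda,\qquad \sqrt{\lambda(s)}\,\frac{A(s)}{\Lambda(s)}=\frac{A(s)}s\cdot\frac s{R(s)} .\tag{14}
$$
Suppose $y$ is concave. Being positive on $[0,\infty)$, it is nondecreasing, so $\lambda$ is nonincreasing. Also $R$ is concave, so both factors on the right of (14) are nondecreasing. Proposition 3 applies.

Suppose next that $\lambda$ is nonincreasing but $y''(t_0)>0$ for some $t_0$. Start at $t_0$. Then $R$ is strictly convex on some interval $[0,L]$. Let a rational fraction $a$ of the servers be empty, where $0<a<\min(1,\lambda(L))$, and give the others $w_i=L$. Then $T>L$. On $(0,L)$ the last expression in (14) is $as/R(s)$, which is strictly decreasing. So (13) fails.

The remaining case is that $\lambda'(t_0)>0$ for some $t_0$. Section 9.3 gives a state from which dispatching is then not lossless. ∎

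## 7. Examples

### 7.1 Balanced backlogs

Let $\lambda\equiv\rho$ and $w_1=\dots=w_n=w$, so that $T=w/(1-\rho)$. By (8),
$$
\varphi(t,\xi)=\min\Bigl\{T,\ \max\Bigl\{w,\ t,\ \sqrt{tw/(1-\xi)}\Bigr\}\Bigr\}.
$$
In the limit, the server at quantile $\xi$ receives nothing until time $(1-\xi)w$. Its value of $e_i$ then follows a parabola until it reaches $T$ or the queue empties. For finite $n$, the load that $\pi_q$ sends to the $k$ shortest queues at time $t<T$ is
$$
\rho z_k(t)=\min\Bigl\{\rho,\ \frac kn,\ \Bigl(1-\sqrt{(1-k/n)\,w/t}\Bigr)^{+}\Bigr\}.
$$
Here $W_*(z)=w^2\rho z/(2(1-\rho z))$, so
$$
\lim_{n\to\infty}v=\frac{\rho w^2}{2}\int_0^\infty\frac{f(x)}{(1-\rho G(x))^2}\,dx .
$$
The same integral appears in the classical mean waiting time under shortest-job-first [15]. For comparison, random splitting costs $\rho w^2/(2(1-\rho))$ [1].

### 7.2 Bursts into an empty system

Let the system start empty, with $\lambda(t)=\lambda_0(1+t)^{-\beta}$, $\lambda_0>1$ and $\beta>0$. Dispatching is lossless **if and only if $\beta\le2$**. For $\beta\le2$ this follows from Proposition 4. For $\beta>2$ the function $R$ in (14) is strictly convex and $A(s)=s$, so (13) fails. The same argument shows that an exponentially decaying burst with $\lambda(0)>1$ is not lossless.

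When the burst ends abruptly, the loss can be very large.

**Proposition 5 (Abrupt bursts).** *Let the system start empty, with $\lambda=2$ on $[0,1)$ and $\lambda=1/2$ afterwards. Let $P>2$. Suppose that jobs of size at most $1$ carry half of the work, and that all other sizes lie in $[P/2,P]$. Then $v/v_*\ge\sqrt P/192$ for every $n$.*

*Proof.* Here $T=3$, $q\ge1/2$ and $\Psi(1/2)\le1/P$. By (5), $v_*\le P^{-1}\int_0^3\Lambda=6/P$.

Fix a policy, and let $\varepsilon$ be the fraction of servers with $e_i(1/2)>3/4$. One unit of work arrives by time $1/2$, so at least $1/4$ of it remains on these servers at time $3/4$. In particular $\varepsilon>0$. That work drains at rate at most $\varepsilon$ and contains at least $1/P$ jobs per unit. Hence the cost is at least $1/(32\varepsilon P)$.

During $[1/2,3/4]$, new jobs of size at most $1$ bring work at rate $1$. They can be served at rate at most $1-\varepsilon$. Hence the cost is also at least $\varepsilon/32$. The larger of the two bounds is at least $1/(32\sqrt P)$. ∎

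## 8. Future Work

The bound in Proposition 1 is not uniform as $\rho\to1$. It would be useful to know how fast $n$ must grow in heavy traffic for $v/v_*$ to tend to one. An answer would connect our result with the fixed-$n$ results of [1] and [6].

When (13) fails, we have shown that the many-server loss is positive, but we have not computed it. Our policies also use the future arrival rate, which is known in the fluid model. The cost of not knowing when a burst will end remains open.

## 9. Appendix

### 9.1 Proof of Proposition 2

If sizes are at least $x_0>0$, then $\Phi(z)\le z/x_0$. In case (b),
$$
G(x)=xF(x)-\int_0^xF\sim\frac{C\alpha}{\alpha+1}\,x^{\alpha+1},
$$
so $\Phi(z)\sim C'z^\gamma$ with $\gamma=\alpha/(\alpha+1)$ and $C'>0$. Both upper bounds now follow from Proposition 1. For the lower bounds, assume $n\rho\ge1$.

(a) Take all $w_i=1$. Under any policy $e_i(t)\le1+n\rho t$. Hence $Z_\pi(t,s)=1$ for $t<(s-1)/(n\rho)$. Lemma 1 gives
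$$
v-v_*\ge\frac1n\int_1^T(s-1)\,D(1,q(s))\,ds .
$$
The integral is positive, and neither $T$ nor $q$ depends on $n$.

(b) Take $w_1=1$ and $w_2=\dots=w_n=2$, so that $2<T\le2/(1-\rho)$. Put $\eta=1/(n\rho)$. On $(1,2)$ we have $q(s)=\eta\,\theta(s)$, where $\theta(s)=1-1/s$.

Pair each $s\in[6/5,4/3]$ with $s'=s+1/2$. Then $\theta(s)\in[1/6,1/4]$ and $\theta(s')\in[2/5,1/2]$. Only server 1 can serve new work before time 2. So $Z_\pi(t,s)$ equals either $0$ or $Z_\pi(t,s')$. With $d=1/20$, it follows that for every $t<1$, $Z_\pi$ differs from $q$ by at least $d\eta$ at one or both of $s$ and $s'$.

Consider such a point, with its value $\theta\in[1/6,1/2]$. By convexity, for one choice of sign,
$$
\begin{aligned}
D(Z_\pi,q)&\ge D\bigl((\theta\pm d)\eta,\theta\eta\bigr)-2D\bigl((\theta\pm\tfrac d2)\eta,\theta\eta\bigr)\\
&=2\Phi\bigl((\theta\pm\tfrac d2)\eta\bigr)-\Phi(\theta\eta)-\Phi\bigl((\theta\pm d)\eta\bigr).
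\end{aligned}
$$
Since $z^\gamma$ is strictly concave, the last expression is at least $c\eta^\gamma$ for large $n$, uniformly in $\theta$. Integrating over $t<1$ and $s\in[6/5,4/3]$ in Lemma 1 completes the proof. ∎

### 9.2 Proof of Proposition 3

*Condition (13) is equivalent to convexity of $M_q$ in $s$.* The function $M_q(t,\cdot)$ is continuous and nonnegative. It vanishes on $[0,t]$ and equals $A-\Lambda(t)q$ on $[t,T]$. It is therefore convex exactly when it is convex on $(t,T)$.

The derivative $q'=(A'-\lambda q)/\Lambda$ has locally bounded variation on $(0,T)$. Define the signed measure $\kappa=dA'-\Lambda\,dq'$ there. On $(t,T)$, the second derivative of $M_q(t,\cdot)$ is the measure
$$
\Bigl(1-\frac{\Lambda(t)}{\Lambda(s)}\Bigr)dA'(s)+\frac{\Lambda(t)}{\Lambda(s)}\,\kappa(ds).
$$
This is nonnegative if $\kappa\ge0$. Conversely, suppose it is nonnegative for every $t>0$. Then on each $(t,t+\delta]\subset(0,T)$,
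$$
\kappa\ge-\bigl(\Lambda(t+\delta)/\Lambda(t)-1\bigr)\,dA'.
$$
Covering a compact subinterval by such intervals and letting $\delta\to0$ gives $\kappa\ge0$.

Differentiating $A'=\lambda q+\Lambda q'$ gives $\kappa=d(\lambda q)+\lambda\,dq$. Since $q$ is continuous,
$$
q\,\kappa=d(\lambda q^2).
$$
Both $q$ and $\kappa$ vanish on $(0,w_1]$, and $q>0$ on $(w_1,T)$. So $\kappa\ge0$ is equivalent to (13).

*Necessity.* If $\inf_mv(\mathbf u^{(m)})=v_*$, Lemma 2 shows that $M_q$ is convex in $s$. Hence (13) holds.

*Sufficiency.* Assume (13), and let $n$ now denote the number of servers after splitting. The slope $N_q(t,\cdot)$ may have flat parts, where rounding is inaccurate. We remove them by a perturbation. For small $\varepsilon>0$, put
$$
c(s)=1-3\varepsilon+\varepsilon s/T,\qquad p=cq.
$$
Then $N_p=cN_q+\varepsilon M_q/T$ is nondecreasing in $s$. Convexity gives $M_q\le TN_q$, and $q'\ge0$ gives $N_q\le A'$. Hence
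$$
N_p\le(1-\varepsilon)N_q\le(1-\varepsilon)A',\tag{15}
$$
and $p$ is admissible. For $s<s'<T$ we also have
$$
N_p(t,s')-N_p(t,s)\ge\frac\varepsilon T(s'-s)\,N_q(t,s)\ge\frac\varepsilon T(s'-s)\,N_p(t,s).
$$
Taking $s=\varphi_{k-1}$ and $s'\uparrow\varphi_k$ yields
$$
\varphi_k-\varphi_{k-1}\le\frac{T}{\varepsilon(k-1)},\qquad k\ge2.\tag{16}
$$

Use the rule of Lemma 3 on $[0,T)$. By (15), the last $\lfloor\varepsilon n\rfloor$ servers have $\bar e_k\equiv T$ and receive nothing. The ranks above $z_n=p(T)=1-2\varepsilon$ are left unassigned. Split those jobs evenly among these reserve servers. Fix an integer $K$, and take $n$ large enough that $\lfloor\varepsilon n\rfloor\ge\varepsilon n/2$. The cost has four parts.

1. *Jobs sent to the reserve.* There are at most $2\varepsilon\Lambda(T)$ of them, and each waits at most $w_n+4\Lambda(T)$.

2. *Jobs sent to servers $1,\dots,K$ before time $T$.* Their total work is at most $KT/n$. So there are at most $\Lambda(T)\,\Phi\bigl(KT/(n\Lambda(T))\bigr)$ of them, and each waits at most $T$.

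3. *Other jobs arriving before $T$.* Suppose a job of rank $z$ goes to server $k>K$ at time $t$. Every $s\in(t,\varphi_{k-1})$ has $p(s)\le z_{k-1}<z$. By (16), the job waits at most
$$
\bigl|\{s\in(t,T):p(s)<z\}\bigr|+\frac{T}{\varepsilon K}.
$$
These jobs therefore cost at most $\int_0^T\Lambda\,\Psi(p)\,ds+T\Lambda(T)/(\varepsilon K)$.

4. *Jobs arriving after $T$.* At time $T$ the empty servers have total rate at least $A'(T-)-\varepsilon$. For small $\varepsilon$ this exceeds $\lambda(T)$, by (4). These jobs need not wait.

Let $n\to\infty$, then $K\to\infty$, and then $\varepsilon\to0$. The total bound tends to $\int_0^T\Lambda\,\Psi(q)\,ds=v_*$. ∎

### 9.3 Completion of the proof of Proposition 4

Start at a time where $\lambda'>0$. Choose $L$ so that $\lambda$ is strictly increasing on $[0,L]$ and $\lambda(L)<2\lambda(0)$. Choose a rational $a$ with $0<a<\min(1/4,\lambda(0))$. Give fractions $a$, $3a$ and $1-4a$ of the servers the values $w_i=0$, $L/2$ and $L$, respectively. Then $A'=a$ on $[0,L/2)$ and $A'=4a$ on $[L/2,L)$. Put
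$$
b=L/4,\qquad z=a/\lambda(b),\qquad z'=a/\lambda(0).
$$

Work of rank at most $z$ arrives at rate below $a$ before time $b$, and above $a$ on $(b,L]$. So for some $s_1\in(L/2,L)$, the maximum in (3) is attained at $b$:
$$
Q_*(z,s_1)=z(\Lambda(s_1)-\Lambda(b))-(A(s_1)-A(b)).\tag{17}
$$
Work of rank at most $z'$ arrives on $(0,L]$ at a rate strictly between $a$ and $2a$. Its SRPT backlog is at most $aL/2$ at time $L/2$, and then drains at rate at least $2a$. Therefore
$$
Q_*(z',b)>0,\qquad Q_*(z',L)=0.\tag{18}
$$

Suppose that policies for splittings of this state have costs tending to $v_*$. The differences $Q_\pi-Q_*$ are nonnegative, and uniformly Lipschitz in rank and time on bounded time intervals. By (2), their integrals against $\mu(dz)\,ds$ tend to zero. Since $\mu$ has full support, $Q_\pi\to Q_*$ pointwise.

Call work *early* if it arrives in $[0,b]$. By (17), all but $o(1)$ of the capacity offered during $(b,s_1)$ goes to work that arrives after $b$. So early work receives $o(1)$ service during $(b,s_1)$.

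Under FCFS, the rate at which early work is served is nonincreasing on $(L/2,L)$. Indeed, no server becomes available in that interval, and each server finishes its early work before any later work. Hence early work receives $o(1)$ service during all of $(b,L)$. It follows that $Q_\pi(z',L)\ge Q_\pi(z',b)-o(1)$, which contradicts (18). ∎
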